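\documentclass[12pt]{article}
\usepackage{times}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{rem}{Remark}

\newcommand{\eqdf}{\triangleq}
\newcommand{\bmax}{b_{\max}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\EM}{\textsc{em}}
\newcommand{\ONMCF}{\textsc{onmcf}}

\begin{document}

\title{Online Multi-Commodity Flow with High Demands:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Even and Medina gave a deterministic online algorithm for
  all-or-nothing multi-commodity flow with arbitrarily high demands.
  It is $O(1)$-competitive and exceeds the capacities by a factor of
  $O(\log n)$. Their result assumes that demands, benefits and
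  capacities are at least $1$, and that benefits, capacities and the
  number of edges are polynomial in the number of nodes $n$.

  We give a short proof of this theorem. It uses no linear programs,
  and it does not need the flow on a used edge to be bounded away from
  zero. The rounding step of their algorithm can therefore be deleted.

  Under the same assumptions, the argument shows that a simpler
  algorithm, which makes one min-cost flow computation per request, is
  $1$-competitive with $O(\log n)$ augmentation.
\end{abstract}

\paragraph{Keywords.}
Online algorithms, multi-commodity flow, resource augmentation,
exponential prices.

\section{Introduction}
In the online multi-commodity flow problem (\ONMCF), requests for flow
arrive one at a time in a capacitated network. Each request must be
routed in full or turned down on arrival, and routing it earns a
benefit. A demand may be larger than every capacity, so a request may
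have to be spread over many paths.

Even and Medina~\cite{EM12} proved that, when the parameters are
polynomially bounded, an online algorithm can earn a constant fraction
of the optimal benefit while overloading the edges by a logarithmic
factor. Their proof is organized around one obstacle: a min-cost flow
may send a tiny amount along an edge that is already very expensive.

\paragraph{Our Contribution.}
We show that these tiny amounts need not be controlled. This leads to
a short proof of the theorem of~\cite{EM12}, for the same algorithm and
under the same assumptions (listed in Theorem~\ref{thm:main}). It also
lets us strip the algorithm down to a single rule: price each edge
exponentially in its load, and accept a request if its cheapest flow
costs less than its benefit. This rule has competitive ratio $1$, and
its analysis is shorter still. Both proofs are self-contained.

\subsection{Previous Work}
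The \emph{load} of an edge is its flow divided by its capacity.

\paragraph{Load Minimization.}
Aspnes et al.~\cite{AAFPW97} route all requests online and bound the
maximum load by the logarithm of an exponential potential. We read the
load off a potential in the same way. Our potential, and our initial
prices proportional to $1/c_e$, are those of the offline algorithm of
Garg and K\"onemann~\cite{GK07}.

\paragraph{Throughput Maximization.}
Admission by comparing a benefit with an exponential cost is due to
Awerbuch, Azar and Plotkin~\cite{AAP93}, who treat small demands on
single paths. Their analysis already compares the total price of the
network with both the online and the offline benefit. Buchbinder and
Naor~\cite{BN06} recast this method in primal-dual form, and obtained
ratio $1$ with $O(\log n)$ augmentation for unit demands and benefits.
Even et al.~\cite{EMSS12} allowed more general requests, provided that
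each nonzero use of an edge is at least $1$.

The closest work is~\cite{EM12}, which enforces a condition of this
kind by rounding each flow. Zhang~\cite{Z20} carried that approach over
to multicast with network coding, again with a lower bound on nonzero
edge flows. For the related multidimensional knapsack problem, without
augmentation, Yang et al.~\cite{YZHST21} use exponential prices to
obtain a ratio that, like our load bound, is logarithmic in the total
capacity.

\paragraph{Posted Prices.}
Splitting a benefit into a payment and a surplus, as we do in
Observation~\ref{obs:opt}, is standard in online auctions; see Bartal,
Gonen and Nisan~\cite{BGN03} and Huang and Kim~\cite{HK15}. Our
simplified algorithm is a flow analogue of the overselling algorithm of
Krysta and V\"ocking~\cite{KV12}, which sells whole items.

\subsection{Approaches for Bounding the Load}
The proofs in~\cite{EMSS12,EM12,Z20} bound prices one edge at a time.
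If an accepted flow puts at least $\varepsilon$ units on $e$, then the
unit price of $e$ was $O(\bmax/\varepsilon)$, where $\bmax$ is the
largest benefit. Since prices are exponential in loads, this bounds the
load, but with a term $\log(1/\varepsilon)$. To control this term,
\cite{EM12} introduces \emph{tri-criteria} oracles, which guarantee a
\emph{granularity} $\varepsilon$ at some loss in cost and capacity, and
constructs one by path decomposition.

\subsection{Techniques}
We bound all the prices at once. Let $L$ be the maximum load, and let
$\Phi$ be the price of the entire capacity of the network. Up to
polynomial factors,
\[
  2^{\Omega(L)} \;\lesssim\; \Phi \;\lesssim\; \text{benefit earned}
  \;\lesssim\; L .
\]
The first two inequalities are the usual ones. The third holds because
every accepted request occupies at least one unit of capacity. An
exponential in $L$ is thus bounded by a linear function of $L$, and $L$
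must be logarithmic.

Closing the chain in this way is the step that we add. It replaces the
granularity requirement, the rounding that enforces it, and the
edge-by-edge upper bound on prices. The linear programs of~\cite{EM12}
are replaced by a two-line instance of weak duality.

\section{Problem Definition}

\paragraph{The Network.}
We are given a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges, and
capacities $c_e\ge 1$. Let $C\eqdf\sum_e c_e$.

\paragraph{The Input.}
Requests $r_j=(s_j,t_j,d_j,b_j)$ are revealed in order. Here $s_j\ne
t_j$ are nodes, $d_j\ge 1$ is the demand, and $b_j\ge1$ is the benefit.
Let $\Pi_j$ be the set of $s_j$-$t_j$ flows $f$ of value $d_j$ with
$f(e)\le c_e$ for all $e$. We call $r_j$ \emph{feasible} if
$\Pi_j\neq\emptyset$.

\paragraph{The Output.}
Before seeing $r_{j+1}$, an algorithm either rejects $r_j$, or accepts
it and commits permanently to an $s_j$-$t_j$ flow $f_j$ of value $d_j$.
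Such an algorithm is \emph{all-or-nothing}, \emph{monotone} and
\emph{non-preemptive} in the terminology of~\cite{EM12}. We write $F$
for the sum of the accepted flows.

\paragraph{The Objective.}
For a finite prefix of the input, let $B$ be the total benefit of the
accepted requests, and let $L\eqdf\max_e F(e)/c_e$. Let $B^*$ be the
largest total benefit of a set of requests in the prefix that can be
routed together, in full, within the capacities. An algorithm is
\emph{$(\alpha,\beta)$-competitive} if $B^*\le\alpha B$ and $L\le\beta$
for every prefix.

\subsection{The Main Result}
Part (i) below is the main theorem of~\cite{EM12}. The two algorithms
are listed in Section~\ref{sec:alg}.

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
  Suppose that all demands, benefits and capacities are at least $1$,
  and that $\bmax$, $c_{\max}$ and $m$ are $n^{O(1)}$. Then:
  \begin{enumerate}[(i)]
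  \item The algorithm \EM\ of Even and Medina, with their oracle, is
    $(\frac32,O(\log n))$-competitive.
  \item The simplified algorithm \alg\ is $(1,O(\log n))$-competitive.
  \end{enumerate}
  Both algorithms are deterministic, all-or-nothing, monotone and
  non-preemptive.
\end{theorem}

No upper bound on the demands is assumed. The condition on $m$ is
automatic without parallel edges. It is implicit in~\cite{EM12}, whose
load bound also contains $\log m$, and it cannot be dropped
(Remark~\ref{rem:m}).

\section{The Online Algorithms}\label{sec:alg}

\subsection{Preliminaries}
Neither our algorithms nor the optimum can serve an infeasible request,
so from now on all requests are feasible. Each edge has a unit price
$x_e$. Let $\cost_j(f)\eqdf\sum_e x_e f(e)$, using the prices in force
when $r_j$ arrives.

\begin{definition}\label{def:pricing}
  A \emph{pricing algorithm} keeps prices that are nonnegative and
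  never decrease. For each request it computes a \emph{quote}
  $p_j\le\min_{f\in\Pi_j}\cost_j(f)$, and it accepts $r_j$ if and only
  if $p_j<b_j$.
\end{definition}

\subsection{Description}
Algorithms~\ref{alg:simple} and~\ref{alg:em} are both pricing
algorithms. The second is Algorithm~1 of~\cite{EM12}, written with
flows of value $d_j$ in place of unit flows. We omit its variables
$z_j$, which affect no decision.

\begin{algorithm}[ht]
  At all times, the price of $e$ is
  $\displaystyle x_e\eqdf\frac{(3/2)^{F(e)/c_e}}{2mc_e}$.
  Initially $F=0$. On request $r_j$:
  \begin{enumerate}[1)]
  \item Find $f_j\in\Pi_j$ of minimum cost, and let $p_j\gets\cost_j(f_j)$.
  \item If $p_j<b_j$, \textbf{accept} and set $F\gets F+f_j$.
    Otherwise \textbf{reject}.
  \end{enumerate}
  \caption{\alg: the simplified algorithm.}\label{alg:simple}
\end{algorithm}

\begin{algorithm}[ht]
  The parameters are $\lambda,\mu\ge1$, and $M\eqdf\max\{\lambda,\mu\}$.
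  Initially $F=0$ and $x=0$. On request $r_j$:
  \begin{enumerate}[1)]
  \item Get $f_j$ from a $(\lambda,\mu)$-oracle, and let
    $p_j\gets\cost_j(f_j)/\lambda$.
  \item If $p_j<b_j$, \textbf{accept}, set $F\gets F+f_j$, and for every
    edge $e$ set
    \[
      x_e\gets 2^{u_e}x_e+\frac{2^{u_e}-1}{w_j},
      \quad\text{where } u_e\eqdf\frac{f_j(e)}{Mc_e}
      \text{ and } w_j\eqdf\sum_{e'} f_j(e').
    \]
    Otherwise \textbf{reject}.
  \end{enumerate}
  \caption{\EM: the algorithm of Even and Medina.}\label{alg:em}
\end{algorithm}

\subsection{The Oracle}\label{sec:oracle}
A \emph{$(\lambda,\mu)$-oracle} returns an $s_j$-$t_j$ flow $f_j$ of
value $d_j$ such that $f_j(e)\le\mu c_e$ for all $e$, and
$\cost_j(f_j)\le\lambda\min_{f\in\Pi_j}\cost_j(f)$. An exact min-cost
flow qualifies for all $\lambda,\mu\ge1$.

The oracle used in~\cite{EM12}, with $\lambda=\mu=2$, also qualifies.
It decomposes a min-cost flow into at most $m$ paths, discards those
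that carry less than $d_j/(2m^2)$, and scales the rest back to value
$d_j$. At most half of the value is discarded, so the flow on each edge
at most doubles.

\section{Analysis}\label{sec:analysis}

\paragraph{Notation.}
Fix a prefix of the input, and let $A$ be the set of indices of the
accepted requests. Define the total payment and the potential by
\[
  P\eqdf\sum_{j\in A}p_j, \qquad \Phi\eqdf\sum_e c_e x_e ,
\]
where $x$ is taken at the end of the prefix. The first two observations
hold for every pricing algorithm.

\begin{observation}\label{obs:opt}
  $B^*\le B-P+\Phi$.
\end{observation}
\begin{proof}
  Let the optimum serve the set $A^*$ by flows $f_j^*\in\Pi_j$. The
  surplus $b_j-p_j$ is positive exactly when $j\in A$, so
  $\sum_{j\in A^*}(b_j-p_j)\le B-P$. Prices never decrease and the
  optimum obeys the capacities, so
  $\sum_{j\in A^*}p_j\le\sum_e x_e\sum_{j\in A^*}f^*_j(e)\le\Phi$.
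  Add the two inequalities.
\end{proof}

\begin{observation}\label{obs:volume}
  $P\le B\le\bmax\, C L$.
\end{observation}
\begin{proof}
  An accepted request has $p_j<b_j\le\bmax$, and it adds at least
  $d_j\ge1$ to $\sum_e F(e)$. Hence $|A|\le\sum_e F(e)\le CL$.
\end{proof}

\begin{observation}\label{obs:calc}
  Let $a\ge3/2$ and $u\ge0$.
  \begin{enumerate}[(i)]
  \item If $u\le1$, then $a^u-1\le(a-1)u$.
  \item If $a^u\le K(1+u)$, then $u\le2\log_a(5K)$.
  \end{enumerate}
\end{observation}
\begin{proof}
  Part (i) is convexity. For (ii), $\ln a>2/5$ gives
  $1+u\le 5(1+\frac u2\ln a)\le5a^{u/2}$, and so $a^{u/2}\le5K$.
\end{proof}

The next two theorems are independent of each other. They assume only
that demands, benefits and capacities are at least $1$.

\begin{theorem}\label{thm:simple}
  \alg\ is $(1,\beta)$-competitive for $\beta=2\log_{3/2}(5mC\bmax)$.
\end{theorem}
\begin{proof}
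  The potential starts at $1/2$. Since $f_j(e)\le c_e$,
  Observation~\ref{obs:calc}(i) shows that accepting $r_j$ raises it by
  \[
    \sum_e c_ex_e\left((3/2)^{f_j(e)/c_e}-1\right)
    \le\frac12\sum_e x_ef_j(e)=\frac{p_j}{2}.
  \]
  Therefore
  \begin{equation}\label{eq:phi}
    2\Phi\le1+P .
  \end{equation}

  \paragraph{$1$-competitiveness.}
  If no request is rejected, then $B\ge B^*$. If some $r_j$ is rejected,
  then $1\le b_j\le p_j\le\Phi$, where the last step uses $f_j(e)\le
  c_e$. Now \eqref{eq:phi} gives $\Phi\le P$, and
  Observation~\ref{obs:opt} gives $B^*\le B$.

  \paragraph{$\beta$-feasibility.}
  An edge of maximum load contributes $(3/2)^L/(2m)$ to $\Phi$.
  By~\eqref{eq:phi} and Observation~\ref{obs:volume},
  \[
    (3/2)^L\le 2m\Phi\le m(1+P)\le mC\bmax\,(1+L).
  \]
  Observation~\ref{obs:calc}(ii) yields $L\le\beta$.
\end{proof}

The same steps apply to \EM. Because its prices are defined by a
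recurrence, we also need~\eqref{eq:phi2} and~\eqref{eq:exp} below. Both
estimates are condensed from~\cite{EM12}, and we prove them here.

\begin{theorem}\label{thm:em}
  With any $(\lambda,\mu)$-oracle, \EM\ is $(\alpha,\beta)$-competitive
  for $\alpha=1+1/M$ and $\beta=2M\log_2(10M^2C^2\bmax)$.
\end{theorem}
\begin{proof}
  The potential starts at $0$. Since $u_e\le1$,
  Observation~\ref{obs:calc}(i) shows that accepting $r_j$ raises it by
  \[
    \sum_e c_e\Bigl(x_e+\frac1{w_j}\Bigr)(2^{u_e}-1)
    \le\frac{\cost_j(f_j)+1}{M}\le p_j+\frac{b_j}{M}.
  \]
  Therefore
  \begin{equation}\label{eq:phi2}
    \Phi\le P+B/M .
  \end{equation}

  \paragraph{$\alpha$-competitiveness.}
  Substituting \eqref{eq:phi2} into Observation~\ref{obs:opt} gives
  $B^*\le(1+1/M)B$.

  \paragraph{$\beta$-feasibility.}
  Since $w_j\le MC$, each update multiplies $1+MCx_e$ by at least
  $2^{u_e}$. This quantity starts at $1$, so
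  \begin{equation}\label{eq:exp}
    2^{F(e)/(Mc_e)}\le1+MCx_e .
  \end{equation}
  By $c_e\ge1$, \eqref{eq:phi2} and Observation~\ref{obs:volume}, we
  have $x_e\le\Phi\le2B\le2\bmax CL$. Applying \eqref{eq:exp} to an edge
  of maximum load gives
  \[
    2^{L/M}\le 1+2MC^2\bmax L\le 2M^2C^2\bmax\,(1+L/M).
  \]
  Observation~\ref{obs:calc}(ii) yields $L\le\beta$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:main}, the quantities $m$,
$\bmax$ and $C\le mc_{\max}$ are all $n^{O(1)}$. Part~(i) is then
Theorem~\ref{thm:em} with $\lambda=\mu=2$, and part~(ii) is
Theorem~\ref{thm:simple}. The remaining properties are immediate from
the listings. This proves Theorem~\ref{thm:main}.

\begin{rem}
  For a constant $\delta\in(0,1]$, run \EM\ with an exact min-cost flow
  and $\lambda=\mu=1/\delta$. Under the assumptions of
  Theorem~\ref{thm:main}, it is $(1+\delta,O(\log n))$-competitive with
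  no rounding at all.
\end{rem}

\begin{rem}\label{rem:m}
  A standard doubling example shows that $m$ must be bounded. Take two
  nodes joined by $m=2^k$ parallel unit edges. In phase $i=0,\dots,k$,
  present $2^i$ requests of benefit $1$ and demand $m/2^i$. Suppose that
  an $(\alpha,\beta)$-competitive algorithm accepts $a_i$ of them. Each
  phase fits in the network by itself, so
  $2^{-i}\sum_{h\le i}a_h\ge1/\alpha$. Summing over $i$ gives
  $2\sum_h a_h2^{-h}\ge(k+1)/\alpha$. The sum $\sum_h a_h2^{-h}$ is the
  average load, so $\beta\ge(k+1)/(2\alpha)$ although $n=2$.
\end{rem}

\section{Mixed Demands}
Even and Medina also consider the requirement that a request with
$d_j\le c_{\min}$ be routed on one path. For such a request, sending
the whole demand along a cheapest $s_j$-$t_j$ path is a min-cost flow
in $\Pi_j$, so \alg\ may choose it in Step~1. Theorem~\ref{thm:simple}
therefore holds unchanged under this requirement, even against an
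optimum that may split every request.

Our load bound counts all the requests accepted so far. We make no
claim about the variant in~\cite{EM12} in which requests depart after
known durations.

\end{document}
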